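# The Right to Be Forgotten under Uncertain Correlation: Optimal Redaction of Markov Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples must be redacted to hide the first sample of a finite-state Markov stream, with small leakage $\epsilon$, when the transition matrix is only known to lie in a compact class of positive matrices. A mechanism may process an arbitrarily long initial segment jointly, and all later samples are released. The optimal number of redactions equals a polynomial approximation degree of the class, up to a factor 4 in $\epsilon$ and an additive term that depends only on the true chain. If the transition probabilities are known up to a small relative error $\eta$, the optimum is the known-chain cost times $1+\log(1/\epsilon)/\log(1/\eta)$, up to constants that depend on the smallest transition probability. For chains that stay put with probability at least $3/4$, the constants depend only on the smallest stationary probability. Hence local mechanisms are order-optimal for fixed $\eta$. For symmetric binary chains with an unknown flip probability, we find the exact leading term. It is logarithmic in the worst-case mixing time, whereas the cost of local mechanisms is linear in it.

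## I. Introduction

Deleting a record does not erase what its correlated neighbors say about it. A service that honors a deletion request in a location trace or a metering series must withhold further samples, and it would like to withhold few. Redaction mechanisms formalize this task: each sample is either published unchanged or erased.

For Markov data with a known transition matrix, much is understood. A sequential mechanism achieves zero leakage with a bounded expected number of redactions, and it is optimal [2], [3]. Massny et al. studied local redaction mechanisms (LRMs), which treat each sample separately [4], and characterized the best LRM for binary chains by a dynamic program [1]. These mechanisms are tuned to the exact transition probabilities, which a data holder can only estimate.

Pufferfish privacy [5] demands privacy for a whole class of distributions. The Markov quilt construction [6] calibrates to the worst chain of the class, and its redaction counterpart erases a fixed window [4]. Other works bound the leakage caused by a wrong model [2, Sec. VI] or design mechanisms for a ball around an estimate [7], [8]. To our knowledge, none answers the following question: *how many redactions does it cost not to know the correlation exactly?*

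*Contributions.* We answer this question for a stream that continues after the deletion, on any finite alphabet, optimizing over all mechanisms and horizons.

- For every compact class of positive matrices, we reduce the problem to an approximation degree. The matching mechanism erases a distant *decoy* that cancels the effect of the modeling error.
- For a small ball of relative radius $\eta$, we determine the order of the cost jointly in $\epsilon$ and $\eta$. For slowly moving chains with stationary probabilities bounded below, we also determine its order in the mixing time. For every $\eta>0$, a sequential mechanism with zero leakage must redact everything.
- For symmetric binary chains, we find the degree exactly. For reversible chains on any alphabet, knowing the stationary distribution reduces its dependence on the smallest transition probability exponentially.

The closest precedent for our converse is the theorem of Crank and Fill [9] that one trajectory of an unknown chain admits no interruptible exact sampler. Polynomials with nonnegative coefficients play a similar role in Bernoulli factories [10], and decoys are similar in spirit to cover traffic [11].

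## II. Problem Setting and Definitions

*Notation.* Logarithms are natural. For a matrix $P$ and a string $\mathbf x=(x_0,\dots,x_n)$, let $P(\mathbf x)=\prod_{t=1}^nP(x_{t-1},x_t)$. For a function $g$, let $Pg(u)=\sum_vP(u,v)g(v)$ and $\operatorname{osc}(g)=\max g-\min g$. The all-ones column is $\mathbf 1$, and $\mu$ is the stationary distribution of $P$.

*Problem formulation.* Let $X_0,X_1,\dots$ be a Markov chain on an alphabet $\mathcal X$ of size $m\ge2$. Its transition matrix $P$ lies in a *class* $\Theta$, by which we mean a nonempty compact set of stochastic matrices with positive entries. The mechanism knows only $\Theta$.

A mechanism with horizon $n$ reads $X_0,\dots,X_n$ and outputs a random word $\mathbf Y=(Y_0,\dots,Y_n)$ with
$$Y_0=\star,\qquad Y_t\in\{X_t,\star\},\qquad Y_n=X_n .$$
The last condition models a stream that continues: $X_n$ and all later samples are published. The later samples add no leakage, by the Markov property. A mechanism that may not read $X_0$, as in [1], can hide $X_1$ instead, at the price of one more redaction.

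A mechanism is *sequential* if $Y_t$ depends only on $X_0,\dots,X_t$ and its own randomness. Every LRM is sequential.

**Definition 1 (Privacy).** A mechanism is $(\Theta,\epsilon)$-*private* if, for all $P\in\Theta$, $\mathbf y$, $x$ and $x'$,
$$\Pr\nolimits_P(\mathbf Y=\mathbf y\mid X_0=x)\le e^\epsilon\Pr\nolimits_P(\mathbf Y=\mathbf y\mid X_0=x').$$

**Definition 2 (Cost).** The *cost* of a mechanism at $P$ is the expected number of stars in $\mathbf Y$, maximized over the value of $X_0$. Its infimum over all horizons and all $(\Theta,\epsilon)$-private mechanisms is $C(P,\Theta,\epsilon)$.

*Definitions.* Put
$$d(t)=1-\sum_v\min_uP^t(u,v),\qquad \tau(P)=\sum_{t\ge0}d(t).$$
The quantity $\tau(P)$ is a mixing time. By [3, Thm. 2], it is the optimal zero-leakage cost for a known chain and a long record.

**Definition 3 (Degree).** A *certificate* consists of a word $\mathbf y$ over $\mathcal X\cup\{\star\}$ that starts with a star and ends with a symbol, together with weights $w(\mathbf x)\ge0$, not all zero, on the strings that agree with $\mathbf y$ outside its stars. It defines the polynomials
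$$F_x(P)=\sum_{\mathbf x:\,x_0=x}w(\mathbf x)P(\mathbf x).$$
It is $(\Theta,\epsilon)$-private if $F_x(P)\le e^\epsilon F_{x'}(P)$ for all $x,x'$ and $P\in\Theta$. The *degree* $D(\Theta,\epsilon)$ is the least number of stars in such a certificate.

A certificate describes a single private output, which may be arbitrarily unlikely.

## III. Main Results

Throughout, $0<\epsilon\le1/3$ unless stated otherwise. The cost splits into a term that depends only on the class and a term that depends only on the true chain.

**Theorem 1.** *For every class $\Theta$ and every $P\in\Theta$,*
$$\max\Big\{D(\Theta,\epsilon),\frac{\tau(P)}8\Big\}\le C(P,\Theta,\epsilon)\le D(\Theta,\epsilon/4)+m\,\tau(P)+m .$$
*One sequence of private mechanisms, with growing horizons, attains the upper bound in the limit for all $P\in\Theta$ simultaneously.*

Let $\mathcal B(P,\eta)$ be the class of stochastic matrices $P'$ with $e^{-\eta}P\le P'\le e^\eta P$ entrywise.

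**Theorem 2.** *For every $p>0$ there are $c_1,c_2,\eta_0>0$ with the following property. Let $P$ have positive entries, and suppose that either*

*(a) all entries of $P$ are at least $p$, or*

*(b) $P(x,x)\ge3/4$ and $\mu(x)\ge p$ for all $x$.*

*Then, for $0<\eta\le\eta_0$,*
$$c_1\le\frac{C(P,\mathcal B(P,\eta),\epsilon)}{\tau(P)\Big(1+\frac{\log(1/\epsilon)}{\log(1/\eta)}\Big)}\le c_2 .$$
*Moreover, redacting a fixed window of at most $c_2\tau(P)\log(1/\epsilon)$ samples is private for this class.*

In case (b), $\tau(P)$ can be arbitrarily large. The converse also covers the finite-record models of [1], [3].

**Corollary 1.** *Consider a sequential mechanism that need not release its last sample. If it is $(\Theta,\epsilon)$-private, it always redacts every $X_t$ with $t<D(\Theta,\epsilon)$. If it is $(\Theta,0)$-private and $\Theta$ contains a ball $\mathcal B(P,\eta)$ with $\eta>0$, it redacts every sample.*

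Next, let $P_\delta$ be the binary chain that flips with probability $\delta$, and let $\Theta_{\rm sym}=\{P_\delta:\delta_1\le\delta\le\delta_2\}$ with $0<\delta_1<\delta_2<1$. Put
$$\kappa=\frac{\delta_1(1-\delta_2)}{\delta_2(1-\delta_1)},\qquad \Lambda=\frac{\mathsf K(\sqrt{1-\kappa^2})}{2\pi\,\mathsf K(\kappa)}\le\frac{\log(4/\kappa)}{\pi^2},$$
where $\mathsf K(\cdot)$ is the complete elliptic integral of the first kind as a function of the modulus.

**Theorem 3.** *(i) For every $\delta\in[\delta_1,\delta_2]$,*
$$\Lambda\log\frac2\epsilon\le C(P_\delta,\Theta_{\rm sym},\epsilon)\le\Lambda\log\frac{17}\epsilon+\frac1{\min\{\delta,1-\delta\}}+4 .$$

*(ii) If $\delta_1\le1/4$ and $\delta_2=1/2$, there is a sequential private mechanism with horizon $O(\delta_1^{-1}\log\frac1\epsilon)$ whose cost at every $P_\delta\in\Theta_{\rm sym}$ is $O(\delta^{-1}\log\frac1{\delta_1}\log\frac1\epsilon)$.*

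*(iii) If $\delta_1<1/2$, every private LRM has cost at least $\log(2/\epsilon)\big/\log\frac1{1-2\delta_1}$.*

For example, let $[\delta_1,\delta_2]=[10^{-3},1/2]$, $\delta=0.1$ and $\epsilon=0.01$. Every LRM redacts at least 2647 samples, while the optimal cost is below 21. The gain comes from knowing the marginal distribution.

**Corollary 2.** *Let $\Theta_a$ be the class of reversible chains with all entries at least $a$, where $0<a\le1/(8m)$. For $\epsilon$ below an absolute constant,*
$$D(\Theta_a,\epsilon)=\Omega\Big(\frac1{ma}\log\frac1\epsilon\Big).$$
*Every subclass with a prescribed stationary distribution has degree $O(m\log\frac1a\log\frac1\epsilon)$. The implied constants are absolute.*

## IV. Optimal Redaction under Uncertainty

The proofs address three questions.

**(Q1)** Can a mechanism be as economical on typical data as its best single output?

**(Q2)** How accurately must the correlation be known?

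**(Q3)** When is locality harmless?

### A. General Properties

Let $\nu_t(v)=\min_uP^t(u,v)$. Then $P^t=\mathbf 1\nu_t+d(t)R_t$ for a stochastic matrix $R_t$. This has three standard consequences:

- $d$ is nonincreasing and submultiplicative.
- $\operatorname{osc}(P^tg)\le d(t)\operatorname{osc}(g)$ and $|P^t(u,v)-\mu(v)|\le d(t)$.
- The eigenvalues of $P^t$ other than 1 have modulus at most $d(t)$.

In particular, $t_1=\min\{t:d(t)\le1/2\}$ satisfies $t_1/2\le\tau(P)\le2t_1$.

*Proof of the lower bound in Theorem 1.* Let $\mathbf y$ be a possible output of a private mechanism. The weights $w(\mathbf x)=\Pr(\mathbf y\mid\mathbf x)$ form a private certificate, so $\mathbf y$ has at least $D(\Theta,\epsilon)$ stars.

Privacy also gives $\Pr(Y_t=v\mid X_0=x)\le e^\epsilon\nu_t(v)$. For $t<t_1$, the sample $X_t$ is therefore released with probability at most $e^{1/3}/2<3/4$. Hence $n\ge t_1$, and the cost is at least $t_1/4\ge\tau(P)/8$. ∎

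### B. From One Private Output to a Mechanism

Let $a$ be the smallest entry occurring in $\Theta$. Fix a $(\Theta,\epsilon/4)$-private certificate $(\mathbf y^*,w)$ with $n^*$ letters and $D^*=D(\Theta,\epsilon/4)$ stars. One exists, since a long fixed window is private.

We use the stopping rule of [2], [3] for an estimate $\hat P\in\Theta$. With $\nu$, $d$ and $R$ computed from $\hat P$, let
$$\rho_t=\hat P^t-\mathbf 1\nu_{t-1}\hat P=d(t-1)R_{t-1}\hat P .$$
At time $t\ge1$, the rule stops with probability $\min_u\rho_t(u,X_t)/\rho_t(X_0,X_t)$. If $d(t-1)=0$, it has already stopped. The stopping time $T$ has two properties.

- Under $\hat P$, induction gives $\Pr(T=t,X_t=v\mid X_0=x)=\min_u\rho_t(u,v)$. This does not depend on $x$, and $\mathbb ET=\tau(\hat P)$.
- On every path, each step stops with probability at least $a$.

For a path $\omega$, let $q(\omega)$ be the probability that the rule stops exactly at its end. Given $t$ and $v$, let $f_u(P)=\sum_\omega q(\omega)P(\omega)$, summed over the $t$-step paths from $u$ to $v$. Then $f_u(\hat P)$ does not depend on $u$.

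Choose integers $\ell$ and $L$, and let $B=1+(m-1)(\ell+1)+n^*$. The data consist of $X_0,\dots,X_{2\ell-1}$, then a training segment of $L$ samples, and then a pool of $L$ blocks of $B$ samples each. To *fall back* means to redact exactly $X_0,\dots,X_{2\ell-1}$.

**Decoy mechanism.**

1. Let $\hat P$ be a matrix in $\Theta$ closest to the empirical transition matrix of the training segment. Let $\hat\mu$ be its stationary distribution.
2. Run the stopping rule for $\hat P$. If $T>\ell$, fall back. Otherwise put $x=X_0$ and $v=X_T$.
3. For each $u\ne x$, draw a $T$-step path $\omega_u$ from $u$ to $v$ with probability $q(\omega_u)\hat P(\omega_u)/f_u(\hat P)$. Draw a string $\mathbf x$ starting at $x$ with probability $w(\mathbf x)\hat P(\mathbf x)/F_x(\hat P)$. All draws are independent. Let $z$ be the concatenation of $v$, the paths $\omega_u$ in a fixed order, and $\mathbf x$.
4. Choose uniformly a block that begins with $z$. If there is none, fall back.
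5. For $\beta\in\mathcal X^B$, let $M_\beta$ count the *other* blocks equal to $\beta$. Put
$$\Delta(M)=\max_\beta\Big|\frac{M_\beta}{L\hat\mu(\beta_0)\hat P(\beta)}-1\Big|,\qquad g(M)=(1-\ell^{-2})\max\Big\{0,1-\frac{8\Delta(M)}\epsilon\Big\}.$$
Accept with probability $g(M)$, and otherwise fall back.
6. On acceptance, redact $X_0,\dots,X_{T-1}$. In the chosen block, redact the paths $\omega_u$ and the positions of $\mathbf x$ at which $\mathbf y^*$ has a star.

The real prefix and the decoy together hide one path from each starting state. This symmetry makes the modeling error cancel.

**Lemma 1.** *If $La^B\ge8/\epsilon$, every accepted output satisfies the inequality of Definition 1.*

*Proof.* An accepted output $\mathbf y$ determines $T$, $v$, $\hat P$, the chosen block and $M$. The first and last symbols of $z$ are released. Therefore
$$\Pr\nolimits_P(\mathbf y\mid X_0=x)=\Gamma\,g(M)\,f_x(P)\sum_z\frac{\Pr(z)\,P(z)}{M_z+1}.\tag{1}$$
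Here $\Pr(z)$ is the law in step 3, and $M_z$ counts the other blocks that begin with $z$. The factor $\Gamma$ is the product of the transition probabilities outside the prefix and outside $z$. These transitions join released symbols, so $\Gamma$ does not depend on $x$.

Since $g(M)>0$, we have $\Delta(M)<\epsilon/8$. Also $L\hat\mu(v)\hat P(z)\ge La^B\ge8/\epsilon$. Hence $M_z+1$ is within a factor $e^{\pm\epsilon/4}$ of $L\hat\mu(v)\hat P(z)$.

The transitions that join the pieces of $z$ lead from $v$ to each state exactly once. Thus
$$\sum_z\Pr(z)\frac{P(z)}{\hat P(z)}=\prod_u\frac{P(v,u)}{\hat P(v,u)}\cdot\prod_{u\ne x}\frac{f_u(P)}{f_u(\hat P)}\cdot\frac{F_x(P)}{F_x(\hat P)} .$$
After multiplication by $f_x(P)$, the second product no longer depends on $x$. So (1) equals $F_x(P)/F_x(\hat P)$, up to a common factor and an error $e^{\pm\epsilon/4}$. Both $P$ and $\hat P$ lie in $\Theta$. The ratio of (1) for two values of $x$ is therefore at most $e^{\epsilon/4+\epsilon/4+\epsilon/2}$. ∎

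Appendix A treats the fallback outputs and the cost, which completes the proof of Theorem 1.

### C. The Degree of a Ball

Suppose the polynomials $F_x$ nearly agree on a small set of chains. By extrapolation, they then nearly agree at certain matrices with negative entries. We choose such a matrix at which two of them must have opposite signs.

**Lemma 2.** *If all entries of $P$ are at least $p$ and $0<\eta\le1$, then*
$$D(\mathcal B(P,\eta),\epsilon)\ge\frac{\log(1/(2\epsilon))}{2\log(131m/(p\eta))}.$$

For slow chains we need a stronger bound. Let $\psi:\mathcal X\to\{\pm1\}$ be nonconstant, and let $\gamma_u$ be the probability that $\psi$ changes in one step from $u$. Define the tilted chains
$$h_s=1+s\psi,\qquad P_{(s)}(u,v)=\frac{P(u,v)h_s(v)}{Ph_s(u)}.$$

**Lemma 3.** *Suppose $\gamma=\max_u\gamma_u\le1/4$ and $0<\sigma\le1/8$. If $\Theta$ contains $P_{(s)}$ for all $s\in[-\sigma,\sigma]$, then, for an absolute constant $c_0>0$,*
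$$D(\Theta,\epsilon)\ge\frac1{36\gamma}\Big(c_0\frac{\log(1/\epsilon)}{\log(1/\sigma)}-4\Big).$$

The next lemma relates $\gamma$ to $\tau(P)$ and controls the powers of a perturbed chain.

**Lemma 4.** *Under assumption (b), some nonconstant $\psi$ has $1/\gamma\ge p\,\tau(P)/(m2^m)$. Moreover, if $\eta\le1$ and $P'\in\mathcal B(P,\eta)$, then $|P'^k(u,v)-P^k(u,v)|\le2^{m+2}\eta/p$ for all $k,u,v$.*

**Lemma 5.** *Under (a) or (b), there are $c,\eta_0>0$ depending only on $p$ such that, for $\eta\le\eta_0$,*
$$D(\mathcal B(P,\eta),\epsilon)\le c\,\tau(P)\Big(1+\frac{\log(1/\epsilon)}{\log(1/\eta)}\Big).$$
*Furthermore, a fixed window of at most $c\,\tau(P)\log(1/\epsilon)$ samples is private.*

These lemmas are proved in Appendices B and C.

*Proof of Theorem 2.* Note that $m\le1/p$ and $\tau(P)\ge1$. The upper bounds follow from Lemma 5 and Theorem 1.

If $\log(1/\epsilon)/\log(1/\eta)$ is below any fixed constant, the bound $C\ge\tau(P)/8$ gives the converse. Otherwise we use $C\ge D$. In case (a), we have $\tau(P)\le1/p$, and Lemma 2 applies. In case (b), take $\psi$ from Lemma 4. Then $\gamma\le1/4$. The entries of $P_{(s)}$ are within a factor $(1+|s|)/(1-|s|)$ of those of $P$, so Lemma 3 applies with $\sigma=\eta/3$. ∎

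*Proof of Corollary 1.* Suppose $X_t$ can be released. A possible value of $(Y_0,\dots,Y_t)$ that ends with a symbol is then a private certificate with at most $t$ stars. So $t\ge D(\Theta,\epsilon)$. With zero leakage this holds for every $\epsilon>0$, and $D(\Theta,\epsilon)\to\infty$ as $\epsilon\to0$ by Lemma 2. ∎

### D. Known Marginals

Let $I=[z_1,z_2]\subset(0,\infty)$ with $z_1/z_2=\kappa$. The Zolotarev number $Z_j$ is the minimum of $\sup_I|r|/\inf_{-I}|r|$ over rational functions $r$ whose numerator and denominator have degree at most $j$. We use two classical facts [12]–[14]:

- The minimum is attained by $r(z)=H(-z)/H(z)$, where $H(z)=\prod_{i=1}^j(z+\zeta_i)$ and all $\zeta_i\in I$.
- $e^{-j/\Lambda}\le Z_j\le4e^{-j/\Lambda}$.

**Lemma 6.** *Let $I$ be the range of $z=\delta/(1-\delta)$ over $\Theta_{\rm sym}$. Then*
$$D(\Theta_{\rm sym},\epsilon)=\min\{N\ge1:Z_{2N-1}\le\tanh^2(\epsilon/2)\}.$$

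*Proof.* In a certificate with $N$ stars, at most $2N-1$ transitions touch a star. The number of flips among them has the parity of $x_0$ plus a constant determined by $\mathbf y$. Up to a common factor, $F_0$ and $F_1$ are therefore the even and odd parts, in some order, of a polynomial $H(z)$ of degree at most $2N-1$. Privacy is equivalent to
$$|H(-z)/H(z)|\le\tanh(\epsilon/2)\quad\text{on }I.\tag{2}$$
For $r(z)=H(-z)/H(z)$ we have $r(-z)=1/r(z)$. Hence (2) implies $Z_{2N-1}\le\tanh^2(\epsilon/2)$.

Conversely, take $\mathbf y=(\star,0,\star,0,\dots,\star,0)$ with $N$ stars. A completion with $x_0=x$ and $j$ further ones has $x+2j$ flips. So every polynomial of degree $2N-1$ with nonnegative coefficients arises as $H$. This includes the extremal polynomial. ∎

*Proof of Theorem 3(i) and (iii).* Lemma 6 gives
$$\Lambda\log\coth(\epsilon/2)\le D(\Theta_{\rm sym},\epsilon)\le\Lambda\log(2\coth(\epsilon/2))+3/2 .$$
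We have $\coth(\epsilon/2)\ge2/\epsilon$ and $2\coth(\epsilon/8)\le17/\epsilon$. Also $\tau(P_\delta)=1/(2\min\{\delta,1-\delta\})$. Theorem 1 now gives (i).

For an LRM, $\Pr(Y_t=v\mid X_0=x)$ is proportional to $P^t(x,v)$. At $\delta=\delta_1$, privacy thus forbids releasing $X_t$ whenever $(1-2\delta_1)^t>\tanh(\epsilon/2)$. This gives (iii). ∎

Part (ii) and Corollary 2 are proved in Appendix D.

## V. Discussion and Conclusion

**(Q1) Typical outputs.** They can be as economical as the best single output, up to the additive term and the factor 4 in Theorem 1. Erasing a decoy multiplies the likelihood by a polynomial that the mechanism designs, so any certificate can be imitated.

**(Q2) Required knowledge.** In the setting of Theorem 2, the cost stays within a constant factor of $\tau(P)$ exactly when $\eta$ is at most a fixed positive power of $\epsilon$. For fixed $\eta>0$, it diverges as $\epsilon\to0$.

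**(Q3) Locality.** In the same setting, a fixed window is within a factor $O(\log(1/\eta))$ of the best mechanism, uniformly in $\epsilon$ and the mixing time. If the marginal is known, local mechanisms can instead be exponentially worse in their dependence on the slowest chain.

Two limitations remain. First, our decoy mechanism needs a horizon exponential in $B$, so the bounds derived from it are information-theoretic. Theorem 3(ii) avoids this for symmetric binary chains. Second, the converse uses a released sample after the redacted ones. It does not cover nonsequential mechanisms that may erase the end of a finite record. Short horizons for general classes and the exact optimum among sequential mechanisms are open.

## Statement of AI Use

The results and text of this manuscript were produced by Claude (Anthropic).

## Appendix A: Completing the Proof of Theorem 1

*Fallback outputs.* A fallback output has $2\ell$ leading stars, so it differs from every accepted output. It reveals $\hat P$ and the counts $\tilde M$ of all $L$ blocks.

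Removing one block changes $g$ by at most $8/(\epsilon La^B)$. If step 4 finds no block, then $g(\tilde M)=0$. On every path, $T>\ell$ has probability at most $(1-a)^\ell$. Given all the data, the fallback probability is therefore within
$$\zeta=(1-a)^\ell+8/(\epsilon La^B)$$
of $1-g(\tilde M)$, and $1-g(\tilde M)\ge\ell^{-2}$.

Also, $P^{2\ell}(\cdot,v)$ is at least $a$ and has oscillation at most $(1-a)^\ell$. The likelihood ratio of a fallback output is thus at most
$$\Big(1+\frac{(1-a)^\ell}a\Big)\frac{\ell^{-2}+\zeta}{\ell^{-2}-\zeta}.$$
Fix $\ell$ so large that this is below $e^\epsilon$ for all large $L$ and that $2\ell(\ell^{-2}+(1-a)^\ell)\le1$. By Lemma 1, the mechanism is then private for all large $L$.

*Cost.* Fix $P\in\Theta$ and let $L\to\infty$. By the ergodic theorem, $\hat P\to P$ and $\Delta(\tilde M)\to0$ in probability. The fallback probability is thus at most $\ell^{-2}+(1-a)^\ell+o(1)$, and fallback contributes at most $1+o(1)$ to the cost.

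An accepted output has $T+(m-1)(T+1)+D^*$ stars. The stopping probabilities are continuous at $\hat P=P$ for every time that the rule for $P$ can reach. Run the rules for $\hat P$ and $P$ with the same randomness. They agree up to time $\ell$ with probability tending to one, so $\limsup\mathbb E[T;T\le\ell]\le\tau(P)$. The limiting cost is at most $D^*+m\tau(P)+m$. ∎

## Appendix B: Lower Bounds on the Degree

*Proof of Lemma 2.* Take a private certificate with $N$ stars, and divide out the transitions between released symbols. This leaves homogeneous polynomials $H_x$ with nonnegative coefficients and a common degree $J\le2N$.

Let $\psi:\mathcal X\to\{\pm1\}$ be nonconstant. Let $\nu$ be the distribution that spreads mass $1/2$ uniformly over each level set of $\psi$. Define
$$P_1=\tfrac12(I+\mathbf 1\nu),\qquad P_2(u,v)=2\psi(u)P_1(u,v)\psi(v).$$
Since $P_1\psi=\psi/2$, the rows of $P_2$ sum to one.

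Every star other than the first touches exactly two transitions. Hence $H_x(P_2)=\pm2^J\psi(x)H_x(P_1)$, with a sign that does not depend on $x$. Choose $x,x'$ with $\psi(x)\ne\psi(x')$, and put
$$R(s)=(H_x-H_{x'})\big(P+s(P_2-P)\big).$$
The entries of $P_1$ are at least $1/(4m)$, so
$$|R(1)|\ge H_x(P_1)\ge(4m)^{-J}H_x(P).$$

For $|s|\le\sigma=p\eta/6$, the matrix $P+s(P_2-P)$ lies in $\mathcal B(P,\eta)$. There, privacy gives $|R(s)|\le2\epsilon e^JH_x(P)$. By the extremal property of Chebyshev polynomials, $|R(1)|\le(2/\sigma)^J\max_{|s|\le\sigma}|R(s)|$. Combining these bounds gives $1\le2\epsilon\,(131m/(p\eta))^{2N}$. ∎

*Proof of Lemma 3.* Take a private certificate with $N$ stars. Let $\lambda_u=1-2\gamma_u\in[1/2,1]$. Then $Ph_s(u)=1+s\lambda_u\psi(u)$, and
$$r_s(u):=\frac{h_s(u)}{Ph_s(u)}=1+2\gamma_u\frac{s\psi(u)}{1+s\lambda_u\psi(u)} .$$
The weight of a string under the tilted chain is
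$$P_{(s)}(\mathbf x)=P(\mathbf x)\,\frac{h_s(x_n)}{Ph_s(x_0)}\prod_{t=1}^{n-1}r_s(x_t).$$
The symbol $x_n$ is released. For real $|s|<1$, the value $F_x(P_{(s)})$ is therefore a positive multiple, independent of $x$, of
$$G_x(s)=\frac{1+s}{Ph_s(x)}\sum_{\mathbf x:\,x_0=x}w(\mathbf x)P(\mathbf x)\prod_{t\ge1:\,y_t=\star}r_s(x_t).$$
Choose $x,x'$ with $\psi(x)=1$ and $\psi(x')=-1$. Scale $w$ so that $\max\{F_x(P),F_{x'}(P)\}=1$, and let $R=G_x-G_{x'}$.

Let $\Omega$ be the set of points of the Riemann sphere at distance more than $1/4$ from $[-2,-1]\cup[1,2]$. It is connected and contains $\infty$ and the disc $|s|<3/4$. On $\Omega$ we have $|Ph_s(u)|\ge1/8$ and $|s/Ph_s(u)|\le18$. Thus $|r_s(u)|\le e^{36\gamma}$, and $R$ is analytic on $\Omega$ with
$$|R|\le A:=52e^{36\gamma N}.$$
On $[-\sigma,\sigma]$, privacy gives $|R|\le\epsilon A$. At infinity, $r_\infty(u)=1/\lambda_u\ge1$. Hence $G_x(\infty)\ge F_x(P)$ and $G_{x'}(\infty)\le-F_{x'}(P)$, so $R(\infty)\ge1$.

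The function $U=\log(|R|/A)$ is subharmonic and nonpositive on $\Omega$. Write $s=\frac\sigma2(\xi+\xi^{-1})$ with $|\xi|\ge1$. The ellipse $|\xi|\le1/\sigma$ lies in $\Omega$, and on it the maximum principle gives
$$U\le\Big(1-\frac{\log|\xi|}{\log(1/\sigma)}\Big)\log\epsilon .$$
On the disc $|s|\le1/8$ we have $|\xi|\le1/(2\sigma)$, and hence $U\le\log2\cdot\log\epsilon/\log(1/\sigma)$.

Let $\omega_0>0$ be the harmonic measure of this disc in $\Omega$, seen from $\infty$. It is an absolute constant. The maximum principle now gives
$$-\log A\le U(\infty)\le-\omega_0\log2\cdot\frac{\log(1/\epsilon)}{\log(1/\sigma)} .$$
Since $\log52<4$, the claim follows with $c_0=\omega_0\log2$. ∎

## Appendix C: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* We adapt the argument of Lovász and Simonovits [15]. For a nonempty proper set $\mathcal S\subset\mathcal X$, define
$$\Phi(\mathcal S)=\sum_{u\in\mathcal S}\mu(u)P(u,\mathcal S^c),\qquad \operatorname{gap}_{\mathcal S}(g)=\Big(\min_{\mathcal S}g-\max_{\mathcal S^c}g\Big)^+ .$$
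Stationarity gives $\Phi(\mathcal S)=\Phi(\mathcal S^c)$. Let $L_{\mathcal S}(g)$ be the maximum of $\sum_u\mu(u)\theta(u)g(u)$ over functions $0\le\theta\le1$ with $\sum_u\mu(u)\theta(u)=\mu(\mathcal S)$. We claim that
$$L_{\mathcal S}(Pg)\le L_{\mathcal S}(g)-\operatorname{gap}_{\mathcal S}(g)\,\Phi(\mathcal S).\tag{3}$$

Let $\theta$ be optimal for $Pg$. Then $\theta'(v)=\sum_u\mu(u)\theta(u)P(u,v)/\mu(v)$ is feasible, and $L_{\mathcal S}(Pg)=\sum_v\mu(v)\theta'(v)g(v)$. This proves (3) when the gap is zero.

Otherwise, the indicator of $\mathcal S$ is optimal for $g$, and $\theta'$ falls short of the optimum by at least the gap times
$$\sum_{v\notin\mathcal S}\mu(v)\theta'(v)=\sum_u\mu(u)\theta(u)P(u,\mathcal S^c).$$
We have $P(u,\mathcal S^c)\le1/2$ on $\mathcal S$ and $P(u,\mathcal S^c)\ge1/2$ elsewhere. So among feasible $\theta$, the indicator of $\mathcal S$ minimizes the last sum, with value $\Phi(\mathcal S)$. This proves (3).

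For $0\le f\le1$, telescoping (3) and summing over $\mathcal S$ gives
$$\sum_{j\ge0}\sum_{\mathcal S}\operatorname{gap}_{\mathcal S}(P^jf)\,\Phi(\mathcal S)\le2^m.\tag{4}$$
We have $\sum_{\mathcal S}\operatorname{gap}_{\mathcal S}(g)=\operatorname{osc}(g)$ and $d(j)\le\sum_v\operatorname{osc}(P^j(\cdot,v))$. Thus (4) gives $\tau(P)\le m2^m/\min_{\mathcal S}\Phi(\mathcal S)$. Let $\psi=1$ exactly on a minimizing set $\mathcal S$. Then $\gamma\le\Phi(\mathcal S)/p$, which proves the first claim.

For the second claim, the rows of $P'-P$ sum to zero, so
$$|(P'-P)g(u)|\le2\eta\sum_vP(u,v)|g(v)-g(u)|\le\frac{4\eta}p\sum_{\mathcal S}\operatorname{gap}_{\mathcal S}(g)\,\Phi(\mathcal S).$$
Insert this into $P'^kf-P^kf=\sum_{j<k}P'^{k-1-j}(P'-P)P^jf$ and use (4). ∎

*Proof of Lemma 5.* All constants depend only on $p$. Fix a small $\lambda_0>0$, and choose $k=O(\tau(P))$ with $d(k)\le\lambda_0$. Put $Q=P^k$ and $Q'=P'^k$ for $P'\in\mathcal B(P,\eta)$.

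The entries of $Q'-Q$ are $O(\eta)$. In case (b) this is Lemma 4, and in case (a) it holds because $k=O(1)$. For small $\lambda_0$ and $\eta$, we get $Q'(u,v)\ge\mu(v)/2$. So $Q'^j(\cdot,v)$ is at least $p/2$ and has oscillation at most $2^{-j}$. This proves the claim about windows.

Let $\lambda_2,\dots,\lambda_m$ be the eigenvalues of $Q$ other than 1, and write
$$\chi(z)=\prod_{i=2}^m(z-\lambda_i)=z^{m-1}+\sum_{j=1}^{m-1}\chi_jz^{m-1-j}.$$
By the Cayley–Hamilton theorem, $\chi(Q)=\chi(1)\mathbf 1\mu$.

Fix a state $o$. For a matrix $A$ of indeterminates, let $G(A)=(\operatorname{tr}A)^{m(m-1)}$ and $W(A)=\prod_uA(u,u)^{m-1}$. Define
$$\Psi(A)=G(A)A^{m-1}+\sum_{j=1}^{m-1}b_jW(A)A(o,o)^jA^{m-1-j},\qquad b_j=\frac{\chi_jG(Q)}{W(Q)Q(o,o)^j}.$$
Its entries are homogeneous of degree $m^2-1$, and $\Psi(Q)=G(Q)\chi(1)\mathbf 1\mu$. Since $Q(u,u)\ge p/2$ and $|\lambda_i|\le\lambda_0$, we can choose $\lambda_0$ so that $\sum_j|b_j|\le1$ and $G(Q)\chi(1)$ is bounded below.

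The entries of $\Psi$ have nonnegative coefficients. Indeed, write
$$W(A)A(o,o)^jA^{m-1-j}(x,v)=\frac{W(A)A(o,o)^j}{A(x,x)^j}\cdot A(x,x)^jA^{m-1-j}(x,v).$$
The first factor is a monomial of $G(A)$. The second is coefficientwise at most $A^{m-1}(x,v)$. So the leading term of $\Psi$ dominates the sum of the others. In particular, every monomial of $\Psi(A)(x,v)$ is the weight of a path from $x$ to $v$ times some self-loops.

The matrix $\Psi(Q')$ is a linear combination of powers of $Q'$, so it has constant row sums. Normalize it to a stochastic matrix $\bar\Psi$. The coefficients of $\Psi$ are bounded, so each row of $\bar\Psi$ is within $O(\eta)$ of $\mu$. For small $\eta_0$, it follows that $\bar\Psi^r(\cdot,o)$ is at least $p/2$ and has oscillation at most $\eta^{r/2}$. Hence the values $\Psi(Q')^r(x,o)$, $x\in\mathcal X$, agree within a factor $e^\epsilon$ for
$$r=\Big\lceil\frac{2\log(2/(p\epsilon))}{\log(1/\eta)}\Big\rceil .$$

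It remains to realize these polynomials as a certificate. Multiply $\Psi(A)^r(x,o)$ by the weight of a fixed $m$-step tour from $o$ through all states and back. Each resulting monomial is the weight of a path from $x$ to $o$ with $J=r(m^2-1)+m$ steps, because the self-loops can be inserted along the tour. Assign the coefficient of each monomial to one such path, read as the values at times $0,k,\dots,Jk$. Let the weights ignore all other positions. This gives a private certificate with word $(\star,\dots,\star,o)$ and $Jk$ stars. ∎

## Appendix D: Proofs of Corollary 2 and Theorem 3(ii)

*Proof of Corollary 2.* Let $P$ have all off-diagonal entries equal to $2a$. Any nonconstant $\psi$ has $\gamma\le2ma\le1/4$. For $|s|\le1/8$, the chain $P_{(s)}$ has entries at least $a$. It is reversible with respect to a multiple of $h_s\cdot Ph_s$. Lemma 3 gives the lower bound.

Now let $\mu$ be prescribed, and fix a state $o$. For $u\ne o$, put
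$$z_u=\frac{\sqrt{P(o,u)P(u,o)}}{P(o,o)}\in[a,1/a].$$
Reversibility gives $P(u,o)=\sqrt{\mu(o)/\mu(u)}\,z_uP(o,o)$.

Take the extremal polynomial $H$ of degree $2N+1$ for $I=[a,1/a]$. For some $N=O(\log\frac1a\log\frac1\epsilon)$, its even part $H_{\rm e}$ and odd part $H_{\rm o}$ agree within a factor $e^{\epsilon/2}$ on $I$.

Use the word consisting of $1+N(m-1)$ copies of $(\star,o)$. Reserve $N$ of the later stars for each $u\ne o$. Filling $j$ of them with $u$ and the rest with $o$ contributes $P(o,o)^{2N}z_u^{2j}$. We can therefore choose weights such that, up to a common factor,
$$F_o=\prod_{u\ne o}H_{\rm e}(z_u),\qquad F_x=H_{\rm o}(z_x)\prod_{u\ne o,x}H_{\rm e}(z_u)\quad(x\ne o).$$
The constants $\sqrt{\mu(o)/\mu(x)}$ are absorbed into the weights. This certificate is private. ∎

*Proof of Theorem 3(ii).* For a large absolute constant $c$, put
$$V=\lceil c\log\tfrac1\epsilon\rceil,\quad k_0=\lceil V(2+\log\tfrac1{\delta_1})\rceil,\quad t_0=\lceil\tfrac32k_0\rceil,\quad t^*=\lceil\delta_1^{-1}\log\tfrac1\epsilon\rceil .$$
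Draw an integer $K\ge1$ with $\Pr(K=k)\propto e^{-(k-k_0)^2/(2V)}$, and let $T_K$ be the time of the $K$-th flip. Set $T=T_K$ if $t_0\le T_K\le t^*$, and $T=2t^*$ otherwise. Redact exactly $X_0,\dots,X_{T-1}$.

*Privacy.* The flips are independent of each other and of $X_0$. The event $T=2t^*$ depends only on $K$ and the first $t^*$ steps. The parity of the flips in the next $t^*$ steps has bias at most $(1-2\delta_1)^{t^*}\le\epsilon^2\le\tanh(\epsilon/2)$. So these outputs are private.

For $T=t\in[t_0,t^*]$, we must verify (2) for $z\in[\delta_1,1]$ and
$$H(z)=\sum_{k=1}^t\alpha_k,\qquad \alpha_k=\binom{t-1}{k-1}e^{-(k-k_0)^2/(2V)}z^k .$$
By a theorem of Laguerre [16], multiplying the $k$-th coefficient of a real-rooted polynomial by $q^{k^2}$, with $0<q<1$, preserves real-rootedness. So $H$ has only real zeros, and they are nonpositive. The distribution $\alpha_k/H(z)$ is then that of a sum of independent Bernoulli variables with means $p_i$. If $\sigma^2$ is its variance, then
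$$|H(-z)/H(z)|=\prod_i|1-2p_i|\le e^{-2\sigma^2}.$$

The ratio
$$\frac{\alpha_{k+1}}{\alpha_k}=\frac{t-k}k\,z\,e^{-(k+1/2-k_0)/V}$$
decreases in $k$. It exceeds one at $k=V$ and is below one for $k\ge\max\{k_0,t/2\}$. Hence the mode $k^*$ lies in $[V,t-V]$.

Within distance $V/2$ of $k^*$, the logarithm of this ratio decreases by at most $6/V$ per step. Therefore $\alpha_{k^*+j}\ge e^{-6}\alpha_{k^*}$ for $0\le j\le\sqrt V$, and every atom has probability at most $e^6/\sqrt V$. Chebyshev's inequality gives $(4\sigma+1)e^6/\sqrt V\ge3/4$. Thus $\sigma^2=\Omega(V)$, and (2) holds for large $c$.

*Cost.* By Markov's inequality,
$$\mathbb ET\le3\,\mathbb ET_K+2t^*\Pr(T_K<t_0),$$
and $\mathbb ET_K=\mathbb EK/\delta=O(k_0/\delta)$.

If $T_K<t_0$, then either $K\le7k_0/8$, or more than $7k_0/8$ flips occur in at most $3k_0/2$ steps. The first event has probability $e^{-\Omega(k_0)}$ by the Gaussian tail. So does the second, by Hoeffding's inequality and $\delta\le1/2$. For large $c$, their total probability is at most $\delta_1$. The last term is thus $O(\log\frac1\epsilon)$, and the cost is $O(k_0/\delta)$. ∎
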